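# Delay Limits of Multichannel Contention Resolution: Beyond Tree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel channels shorten the delay of contention tree algorithms. We ask how short the delay can be under any protocol. A known number $N$ of anonymous contenders share $H$ collision channels. Each sends at most one packet per time slot, and the feedback includes the decoded packets. For $H$ above an absolute constant and $\epsilon\le1/2$, we show that the best deadline met with probability $1-\epsilon$ is, up to an additive constant, a sum of three terms: one of order $N/H$, a doubly logarithmic one, and exactly $\log_{H+1}(1/\epsilon)$. The base of the outer logarithm in the second term is $\sqrt6\approx2.449$ in our upper bound and $\phi^2\approx2.618$ in our lower bound, where $\phi$ is the golden ratio. For $N\le H$, tree algorithms cannot exceed base 2, so they are not delay optimal. With perfect capture, $N\le H$ and $\epsilon\ge1/H$, the base is exactly $\phi^2$. Under Poisson traffic at any load below capacity, as $H\to\infty$, the least deadline violation probability is doubly exponentially small in the deadline.

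## I. Introduction

Random access lets a large and changing population share radio resources without reservations. Its price is a random delay. When several channels are available, a designer needs to know how short a deadline they can guarantee at a given reliability.

Gürsu, Martínez Alba and Kellerer [1] studied this question for the Multichannel Parallel Contention Tree Algorithm (MP-CTA), which explores a binary contention tree breadth first on $H$ channels. They approximated the distributions of its length and its access delay. This leaves open what the channels could deliver under the best protocol, and whether that protocol is a tree algorithm.

We address both questions for anonymous contenders that send at most one packet per time slot. Suppose, for example, that $N\ge H$ is known and $H$ is large. For $\epsilon\le1/2$, we prove that the best deadline met with probability $1-\epsilon$ lies between two expressions of the form

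$$
\alpha\,\frac NH+\log_\beta\ln\min\{H,1/\epsilon\}+\log_{H+1}\frac1\epsilon\pm O(1).
$$

The lower bound has $\alpha=1/4$ and $\beta=\phi^2$, and it holds for every protocol. The upper bound has $\alpha=4$ and $\beta=\sqrt6$. It is attained by a protocol that deliberately merges contenders from different collisions and then uses the decoded packets to infer who is left. This makes it faster than every tree algorithm, whatever its branching factors and exploration order. We do not close the gaps in $\alpha$ and $\beta$ for the collision channel.

Section II gives the model and earlier work. Section III contains the analysis, including the results for capture and for continuous traffic. Section IV compares the bounds, and Section V concludes.

## II. Background

### A. Preliminaries

As in [1], a *time slot* consists of $H$ parallel *contention slots*, one per channel. A contention slot is idle, a success or a collision according to whether zero, one or more contenders use it. A contender is *resolved* at its first success.

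**Definition 1.** Each of the $N$ contenders holds an independent *seed*, uniform on $[0,1]$, which contains all its private randomness. In each time slot, a *protocol* selects a measurable map $f:[0,1]\to\{0,1,\dots,H\}$ as a function of the public history. The contender with seed $x$ takes the *action* $f(x)$, where $0$ means silence and the other values are channels. The *public history* consists of $N$, common randomness, the outcomes of all earlier contention slots, and the seeds of all successful senders.

Everyone hears every channel, and resolved contenders may keep transmitting. Our lower bounds therefore also cover weaker feedback. Our protocol needs only a group index from each decoded packet.

**Definition 2.** A *tree algorithm* is a protocol in which the public history reserves each contention slot for contenders with one particular sequence of past actions.

This allows adaptive branching factors, biased splitting, skipped nodes and any exploration order. It includes MP-CTA.

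### B. Delay definition

Let $\mathcal B_t$ be the *backlog*, the number of contenders unresolved after $t$ time slots. Let $\mathcal D^N$ be the time slot in which a given contender is resolved, and $\mathcal T^N$ the one in which the last contender is resolved. By symmetry,

$$
\Pr\{\mathcal D^N>t\}=\mathrm E\,\mathcal B_t/N .
$$

We write $d_\epsilon$ and $t_\epsilon$ for the least integers $t$ with $\Pr\{\mathcal D^N>t\}\le\epsilon$ and $\Pr\{\mathcal T^N>t\}\le\epsilon$, respectively.

### C. Earlier results

*1) Single channel.* Tree algorithms are due to Tsybakov and Mikhailov [2] and Capetanakis [3]. Refinements reach throughput $0.487$ [4]. Molle [5] bounded the throughput of all protocols with a genie that discloses some of the contenders. Our converse also uses a genie.

*2) Infinitely many channels.* The delay of a tree algorithm is then the level of success, which is analyzed in [6]. Binary splitting gives $\Pr\{\mathcal D^N>t\}\ge2^{-t}$ for $N\ge2$, however many channels there are, because two contenders may keep choosing the same branch.

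*3) Arbitrary number of channels.* Besides [1], Galinina et al. [7] optimize delay within a class of ALOHA protocols. Hajek, Likhanov and Tsybakov [8] bound the probability of success before feedback arrives. Fineman, Newport and Wang [9] study the time to the first success. Our last term comes from the classical argument that two identical contenders may keep acting identically; see [10] for a general treatment.

The closest work is the tree model for hashing of Gil, Meyer auf der Heide and Wigderson [11]. In its basic version, linear space requires order $\log\log N$ rounds, and our Theorem 2 is a form of that bound. A doubly logarithmic lower bound for renaming is proved in [12] by keeping a subpopulation independent, as we also do. Several simultaneous attempts per round, which we exclude, lead to $\log^*N$ rounds in load balancing [13]. Fibonacci numbers arise in sequential load balancing by a different mechanism [14].

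The order $\log\log N$ is thus familiar. To our knowledge, the Fibonacci converse under global feedback, its tightness with capture, and the improvement over base 2 without capture are new.

## III. Delay of Multichannel Protocols

Table I lists the main notation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and "$H$ large" means that $H$ exceeds an absolute constant. Powers of two may have negative exponents.

**Table I. Main variables**

| Variable | Definition |
|---|---|
| $N'$ | $\min\{N,H\}$ |
| $\ell$ | $\ln(2+H/N)$ |
| $x_\epsilon$ | $\min\{H,1/\epsilon\}$ |
| $\Lambda_\beta(x)$ | $\max\{0,\log_\beta((\ln x)/\ell)\}$ |
| $F_k$, $\phi$ | Fibonacci numbers with $F_1=F_2=1$, and $(1+\sqrt5)/2$ |
| $(n)_j$ | $n(n-1)\cdots(n-j+1)$ |
| $\gamma$ | $1/200$ |

### A. Number of time slots required by every protocol

Feedback makes the seeds dependent. We restore independence by disclosing most of them.

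**Definition 3.** A set of contenders is *hidden* at a given time if a genie has disclosed information with two properties. First, it determines the public history and the seeds of all other contenders. Second, conditionally on it, the hidden contenders are unresolved and their seeds are independent with atomless laws.

The genie may always disclose further seeds. We begin with heavy load.

**Lemma 1.** After $s_0=\lfloor (N-N')/(2H)\rfloor$ time slots, $N'$ contenders can be kept hidden with a common law.

*Proof.* Initially all contenders are hidden with a common law. In each time slot and for each channel, disclose the two hidden contenders with the smallest seeds among those choosing it, or all of them if there are fewer than two. This determines the feedback.

About each remaining contender, the disclosure says only that it is silent or that its seed exceeds the two seeds just disclosed on its channel. This restricts all remaining seeds to the same set, and none of these contenders succeeds. At most $2H$ contenders are disclosed per time slot. ∎

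At light load, we hide contenders behind the collisions of others.

**Definition 4.** An *$(m,n)$-state* has $m+n$ hidden contenders: $m$ *leaders* and $n$ *followers*. The followers have a common law $\nu$, and the average of the leaders' laws is $\nu$.

**Lemma 2.** Let $1\le m\le H$ and $2\le n\le H$, and put

$$
m'=\Big\lceil\frac{mn}{64H}\Big\rceil,\qquad n'=\Big\lceil\frac{m'n}{64H}\Big\rceil .
$$

From an $(m,n)$-state, the genie can reach an $(m',n')$-state one time slot later, except with probability at most $128H/(mn)+128H/(m'n)$.

*Proof.* Cut each of the $H+1$ level sets of $f$ into *pieces* of $\nu$-measure $1/(3H)$ and a smaller remainder. This gives at least $3H-(H+1)\ge H$ pieces, of which we use $H$. Call $\lceil n/2\rceil$ of the followers *candidates*. A piece is *good* if it contains the seed of a leader and the seed of a candidate.

The leaders' laws average to $\nu$, so a piece contains a leader with probability at least $1-e^{-m/(3H)}\ge m/(4H)$. Independently, it contains a candidate with probability at least $n/(8H)$. The number $Z$ of good pieces therefore has $\mathrm EZ\ge mn/(32H)$.

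Since $1-p-p'\le(1-p)(1-p')$, the events that two given pieces contain no leader are nonpositively correlated. So are their complements, and the same holds for candidates. Hence $\operatorname{Var}Z\le\mathrm EZ$. Chebyshev's inequality gives $Z\ge m'$ except with probability at most $128H/(mn)$.

The genie now proceeds as follows.

1. It discloses the seeds of the leaders and the piece, if any, of each candidate.
2. It keeps $m'$ good pieces and makes one candidate in each a new leader.
3. For each follower that is not a candidate, it discloses whether its seed lies in the union of the kept pieces. It makes $n'$ of those that do the new followers.
4. It discloses all other seeds.

The count in step 3 is binomial with mean at least $m'n/(9H)$. By Chebyshev's inequality, it is below $n'$ with probability at most $128H/(m'n)$.

Each disclosure concerns one seed and is selected using earlier disclosures only, so independence is preserved. Each new leader has law $\nu$ conditioned on its piece. Each new follower has law $\nu$ conditioned on the union of the kept pieces. The pieces have equal measure, so the averaging property holds again.

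Finally, a kept piece is either silent or lies on a channel used by both an old and a new leader. Thus no hidden contender succeeds, and the disclosed information determines the feedback. ∎

Start from $N'\ge2$ hidden contenders with a common law, taking $m=n=\lfloor N'/2\rfloor$. Put

$$
y=\frac{\lfloor N'/2\rfloor}{64H},\qquad z_k=64H\,y^{F_k}.
$$

Then $z_{k+1}=z_kz_{k-1}/(64H)\le z_k/64$ for $k\ge2$. If $z_{2s+2}\ge2$, iterating Lemma 2 shows that $s$ time slots later

$$
m\ge z_{2s+1}\ \text{ and }\ n\ge z_{2s+2}\quad\text{with probability at least }1-3/z_{2s+2}. \tag{1}
$$

The last ingredient concerns a single pair.

**Lemma 3.** Two hidden contenders with a common law are both unresolved $r$ time slots later with probability at least $(H+1)^{-r}$.

*Proof.* Disclose all other seeds, and in each time slot disclose the two actions. They are independent and identically distributed on $H+1$ values, so they agree with probability at least $1/(H+1)$. If they agree, the two contenders remain hidden with a common law. ∎

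**Theorem 1.** For all $N,H\ge2$ and $0<\epsilon\le1/2$, every protocol satisfies

$$
d_\epsilon\ge\frac N{4H}+\Lambda_{\phi^2}(x_\epsilon)+\log_{H+1}\frac1\epsilon-O(1).
$$

The same bound holds for $t_\epsilon$ with $H$ in place of $x_\epsilon$.

*Proof.* For $x\in[2,H]$, let $s$ be the largest positive integer with $y^{F_{2s+2}}\ge x^{-1/2}$, or $s=0$ if there is none. Since $F_k\le\phi^k$ and $\ln(1/y)=O(\ell)$, we have $s\ge\Lambda_{\phi^2}(x)-O(1)$.

By Lemma 1 and (1), with probability at least $3/4$ there are two hidden contenders with a common law at time $s_0+s$. Moreover,

$$
\mathrm E\,\mathcal B_{s_0+s}\ge N'x^{-1/2}. \tag{2}
$$

Lemma 3 then gives, for all $r\ge0$,

$$
\Pr\{\mathcal B_{s_0+s+r}\ge2\}\ge\tfrac34(H+1)^{-r}. \tag{3}
$$

Take $x=H$. The case $r=0$ of (3) shows that $t_\epsilon>s_0+s$. The case $r=t_\epsilon-s_0-s$ proves the bound on $t_\epsilon$, since $s_0\ge N/(2H)-3/2$.

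For $d_\epsilon$, put $\rho=N/N'$. If $\epsilon\ge\rho^{-2}$, the second and third terms of the bound are $O(1+\ln\rho)$. The claim then follows from $d_\epsilon\ge N/(2H)$, which holds because $\mathcal B_t\ge N-Ht$.

If $\epsilon<\rho^{-2}$, take $x=x_\epsilon$. Then $N\epsilon<N'\sqrt\epsilon\le N'x^{-1/2}$, so (2) gives $r=d_\epsilon-s_0-s>0$. By (3), $N\epsilon\ge(H+1)^{-r}$, and therefore

$$
r\ge\log_{H+1}(1/\epsilon)-1-\ln\rho .
$$

Finally, $s_0-\ln\rho\ge N/(4H)-O(1)$. ∎

### B. Number of time slots required by tree algorithms

A tree algorithm must divide its channels among the unresolved collisions. This yields a stronger bound.

**Theorem 2.** For $2\le N\le H$, every tree algorithm satisfies

$$
\Pr\{\mathcal D^N>t\}\ge\Big(\frac N{4H}\Big)^{2^t-1}.
$$

In particular, $d_\epsilon\ge\Lambda_2(1/\epsilon)-O(1)$.

*Proof.* Classify the contenders by their actions up to time $t$. Let $\mathcal K_t\le\mathcal B_t$ be the number in classes of size at least two. Given all action sequences and the public history, the members of such a class have independent, identically distributed seeds.

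Suppose class $i$ has $n_i\ge2$ members and receives $h_i$ channels, where $\sum_ih_i\le H$. Its action law $p$ is supported on at most $h_i+1$ values. By concavity, a member is alone in its next action with probability

$$
\sum_ap_a(1-p_a)^{n_i-1}\le\sum_a\frac{p_a}{1+(n_i-1)p_a}\le\frac{h_i+1}{h_i+n_i}.
$$

By the Cauchy–Schwarz inequality, the conditional mean of $\mathcal K_{t+1}$ is therefore at least

$$
\sum_i\frac{n_i^2}{2(h_i+n_i)}\ge\frac{\mathcal K_t^2}{2(H+\mathcal K_t)}\ge\frac{\mathcal K_t^2}{4H}.
$$

Apply Jensen's inequality and iterate from $\mathcal K_0=N$. ∎

### C. A protocol that mixes collisions

Call the contenders of one collided contention slot a *group*. At light load, most groups are pairs. If a pair has private channels, its members fail together, and the same problem must be solved again.

If many pairs share their channels, a typical failure involves members of two different groups. The decoded packets show which groups still owe a packet, so those two contenders can be scheduled apart. The difficulty is that a larger group can deliver two packets and still have members left. We detect this by counting.

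**Definition 5.** Let $\mu\le1/4$ and $\kappa$ be powers of two with $\mu^4\le\kappa$. Put $D=\mu^{-4}$ and $G=\mu^{-2}$. A *block* is a collection of groups, which is served in two time slots.

- *Mixing slot.* Every member chooses uniformly among $D$ channels reserved for the block. A group with $s$ successes has *debt* $\max\{0,2-s\}$, and it is a *debtor* if its debt is positive. Let $c$ be the number of collided channels, and let $q$ be $2c$ minus the total debt.
- *Alarm.* Set $a=2$ if $q\ge2$, if some debt is 2, or if the block has more than $G$ groups. Otherwise set $a=\max\{q,0\}$.
- *Splitting slot.* Divide the contenders of each collided channel into *teams*, one for each debtor and one for all other groups together. Each team, even if empty, receives $\kappa\mu^{-4-a}$ private channels. Its members choose uniformly among them. The resulting collisions are the new groups.

For a collection of groups, let $M_j$ be the number of ordered $j$-tuples of distinct contenders that lie in one group. One random transmission at load $\mu$ per channel gives $\mathrm EM_j\le\mu^j$ per channel. The next lemma says that two further time slots turn this load into $O(\mu^6)$.

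**Lemma 4.** There are absolute constants $\kappa$ and $K\ge1$, both powers of two, such that the following holds for all sufficiently small $\mu$. Let $\mu\le\theta\le1$. Suppose a block has $D/\theta$ positions, each empty or holding one group. Suppose their sizes $X_i\in\{0,2,3,\dots\}$ are independent and satisfy $\mathrm E(X_i)_j\le\theta\mu^j$ for all $j\ge2$. Then:

1. the splitting slot uses at most $D/2$ channels in expectation;
2. the new groups satisfy $\mathrm EM_j\le D(K\mu^6)^j$ for all $j\ge2$.

*Proof.* See Appendix A. ∎

Fix a power of two $\mu_*\le\min\{1/4,(2K)^{-2/5}\}$ such that Lemma 4 applies whenever $\mu\le\mu_*$. Given $\mu_0\le\mu_*$, put $\mu_{k+1}=2K\mu_k^6$. Then

$$
\mu_k^6\le\mu_{k+1}\le\mu_k^2,\qquad \mu_k\le\mu_0^{6^k/2}. \tag{4}
$$

**Lemma 5.** Let $H$ be large, let $\mu_0\in[H^{-\gamma},\mu_*]$ be a power of two, and let $k^*$ be the first index with $\mu_{k^*}<H^{-\gamma}$. There is a procedure of $2k^*+1$ time slots, depending only on $H$ and $\mu_0$, with the following properties.

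1. If at most $\mu_0H/4$ contenders start it, then with probability at least $1-\exp(-H^{0.09})$ we have $\mathcal B_{2k+1}\le2H\mu_k^2$ for all $k\le k^*$.
2. Time slots $2k+2$ and $2k+3$ each use at most $2^{-k}H$ channels.

*Proof.* The procedure iterates Lemma 4. See Appendix B. ∎

Before and after this procedure we use the *ALOHA rule*. The backlog $n$ is public, since $N$ is known. If $n\ge3$, each unresolved contender transmits with probability $\min\{1,H/n\}$ on a uniform channel. If $n=2$, each chooses uniformly among all $H+1$ actions. If $n=1$, the contender transmits.

For $n\ge3$, call a time slot *productive* if the new backlog $n'$ satisfies

$$
\begin{cases}
n'\le n-\tfrac13\min\{n,H\}, & \text{when } n>H^{1-\gamma},\\
n'<\max\{3,\,nH^{-\gamma/10}\}, & \text{when } n\le H^{1-\gamma}.
\end{cases}
$$

**Lemma 6.** Let $H$ be large. Under the ALOHA rule, the time $\tau$ until there have been $g$ productive slots or the backlog is at most 2 satisfies $\mathrm E(H+1)^\tau\le(H+1)^{4g/3}$.

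*Proof.* It suffices to show that a slot is unproductive with conditional probability at most $1/(2H+2)$. Summing a geometric series then bounds the factor contributed by each productive slot by $2(H+1)\le(H+1)^{4/3}$.

Let $n>H^{1-\gamma}$. Except with probability $e^{-\Omega(H)}$, the number $m$ of senders is within one percent of $\min\{n,H\}$. The mean number of successes is then $m(1-1/H)^{m-1}\ge0.36m$. One sender changes this number by at most 2. McDiarmid's inequality gives at least $0.35m$ successes except with probability $e^{-\Omega(m)}$, which suffices.

Let $n\le H^{1-\gamma}$ and $b=\lceil\frac12\max\{3,nH^{-\gamma/10}\}\rceil\ge2$. In an unproductive slot, at least $b$ contenders choose a channel already chosen by a contender of lower index. This has probability at most

$$
\binom nb\Big(\frac nH\Big)^b\le\big(2e\,nH^{\gamma/10-1}\big)^b .
$$

For $n\le H^{1/8}$ this is $O(H^{-1.7})$. For larger $n$, the base is at most $1/2$ and $b\ge H^{0.1}$. ∎

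**Theorem 3.** For every large $H$ and every $N\ge2$, there is one protocol such that, for all $0<\epsilon\le1/2$,

$$
d_\epsilon\le\frac{4N}H+\Lambda_{\sqrt6}(x_\epsilon)+\log_{H+1}\frac1\epsilon+O(1).
$$

The same bound holds for $t_\epsilon$ with $H$ in place of $x_\epsilon$.

*Proof.* Let $\mu_0$ be the least power of two that is at least $\min\{4N/H,\mu_*\}$. Then $\mu_0\le\min\{8N/H,\mu_*\}$, so $\ln(1/\mu_0)=\Omega(\ell)$. The protocol has three phases.

1. Use the ALOHA rule until the backlog is at most $\mu_0H/4$.
2. If $\mu_0\ge H^{-\gamma}$, run the procedure of Lemma 5.
3. Use the ALOHA rule until all contenders are resolved.

Phase 1 needs at most $3N/H+O(1)$ productive slots. By (4), the length $L$ of phase 2 is at most $\Lambda_{\sqrt6}(H)+O(1)$.

If phase 2 succeeds or is skipped, the backlog is then at most $H^{1-\gamma}$, and $O(1)$ productive slots reduce it to at most 2. If phase 2 fails, $O(\ln H)$ productive slots suffice. Let $\tau$ be the first time, from the start of phase 3 on, at which the backlog is at most 2. Since $\exp(-H^{0.09})(H+1)^{O(\ln H)}\le1$, Lemma 6 gives

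$$
\mathrm E(H+1)^\tau\le(H+1)^{4N/H+L+O(1)}.
$$

The last two contenders take different actions with probability $H/(H+1)$ in each slot, and both are resolved at most one slot later. Hence

$$
\Pr\{\mathcal T^N>t\}\le\mathrm E(H+1)^{1+\tau-t}\le(H+1)^{4N/H+L+O(1)-t}.
$$

This proves the bound on $t_\epsilon$. As $d_\epsilon\le t_\epsilon$, it also proves the bound on $d_\epsilon$ when $L=0$ or $\epsilon<32H^{-\gamma}$. In the latter case we use $\ln H=O(\ln x_\epsilon)$.

Otherwise, let $k$ be the first index with $\mu_k\le\epsilon/32$. Then $k\le k^*$, and (4) gives $2k\le\Lambda_{\sqrt6}(x_\epsilon)+O(1)$. By Lemma 6, phase 1 ends within $4N/H+O(1)$ slots except with probability $1/H$. After $2k+1$ further slots, the expected unresolved fraction is at most

$$
2H\mu_k^2/N+2/H\le16\mu_k+2/H\le\epsilon .\qquad∎
$$

### D. Channels with capture

The base $\phi^2$ is exact for a stronger receiver, of the kind studied for collision resolution in [15].

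**Definition 6.** Under *perfect capture*, the contenders have a uniformly random ranking that is fixed in time, independent of the seeds and unknown to the protocol. In a collision, the sender of highest rank is resolved. The feedback reports its seed and the fact that a collision occurred.

**Theorem 4.** Assume perfect capture. Let $H$ be large, $2\le N\le H$ and $1/H\le\epsilon\le1/2$. The minima over all protocols satisfy

$$
\min d_\epsilon=\Lambda_{\phi^2}(1/\epsilon)\pm O(1),\qquad \min t_\epsilon=\Lambda_{\phi^2}(H)\pm O(1).
$$

*Proof.* For the lower bounds, disclose the ranking and choose the initial leaders to outrank the followers. In Lemma 2, choose the followers of highest rank as candidates, so that this property persists. Each kept piece contains a disclosed old leader that outranks every contender still hidden. No hidden contender is captured, and the feedback is still determined.

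Thus (1) remains valid, and so do (2) and the case $r=0$ of (3), with $s_0=0$. They give $d_\epsilon>s$ for $x=1/\epsilon$ and $t_\epsilon>s$ for $x=H$.

For the upper bounds, we replace phase 2 of Theorem 3. Lemma 6 still holds, since capture can only reduce the backlog left by a slot. Put $u=2\mu_0$ and $w=\lceil H^{0.1}\rceil$. In the first slot, each contender chooses uniformly among $w\lfloor H/w\rfloor$ channels. A *unit* consists of the contenders in a run of $w$ channels. By the Chernoff bound, all units have at most $\mu_0w$ members, except with probability $He^{-\mu_0w/6}$. Condition on such a division into units.

A group now consists of the contenders left in a collided contention slot, and it may be a singleton. In slot $s+1$, give each group $u^{-F_{2s+1}}$ private channels, among which its members choose uniformly. Ignore the channel limit for the moment. We claim that after $s\ge1$ slots each unit satisfies

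$$
\mathrm EM_j\le\tfrac w4\,u^{F_{2s+1}+(j-1)F_{2s}}\qquad(j\ge1). \tag{5}
$$

A $j$-tuple left in a contention slot extends, by adding the captured contender, to a $(j+1)$-tuple that used that slot. For $s=1$ this gives $\mathrm EM_j\le w\mu_0^{j+1}$, which implies (5). In slot $s+1$ it bounds the new $\mathrm EM_j$ by $u^{jF_{2s+1}}$ times the old $\mathrm EM_{j+1}$. The induction closes because

$$
F_{2s+1}+jF_{2s}+jF_{2s+1}=F_{2s+3}+(j-1)F_{2s+2}.
$$

Stop at the first $s$ with $u^{F_{2s+1}}<H^{-\gamma}$. Up to and including that time, $u^{F_{2s+1}}\ge H^{-3\gamma}$. By (5), each slot after the first needs at most $H/4$ channels in expectation, and $\mathrm E\mathcal B_s\le Hu^{F_{2s+1}}/4$.

Both quantities are sums over independent units, with terms at most $wH^\gamma$. By Hoeffding's inequality, the channels suffice and $\mathcal B_s\le Hu^{F_{2s+1}}$ throughout, except with total probability $\exp(-H^{0.09})$. If the channels do not suffice, everyone waits for phase 3.

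This phase lasts at most $\Lambda_{\phi^2}(H)+O(1)$ slots. When it succeeds, it leaves at most $H^{1-\gamma}$ contenders, and the unresolved fraction after $s$ slots is at most $16u^{F_{2s+1}-1}$. The proof of Theorem 3 now applies, with the cases divided at $\epsilon=32H^{-\gamma/2}$. ∎

### E. Continuous traffic

We return to channels without capture. In each time slot, an independent Poisson number of contenders with mean $\lambda H$ arrives. These numbers are not public, and actions may depend on the arrival slot. Let $\epsilon_H(\lambda,t)$ be the infimum, over protocols, of the long-run expected fraction of contenders not resolved within $t$ slots. Contenders may be dropped, in which case they count as late.

**Definition 7.** A rate $\lambda_0$ is *achievable* if, for every $\eta>0$, there are an integer $L$ and a single-channel protocol with the following property. Given an unknown Poisson number of contenders with mean $\lambda_0L$, the protocol leaves on average at most $\eta L$ of them unresolved after $L$ slots. The *capacity* $C$ is the supremum of the achievable rates.

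Every stable throughput is achievable, since contenders can draw virtual arrival times. Thus $0.487\le C\le1$ by [4]. The next theorem does not require the value of $C$.

**Theorem 5.** For every $0<\lambda<C$ there are $c_1,c_2,t_0>0$ such that, for all integers $t\ge t_0$,

$$
e^{-c_1\phi^{2t}}\le\liminf_{H\to\infty}\epsilon_H(\lambda,t)\le\limsup_{H\to\infty}\epsilon_H(\lambda,t)\le e^{-c_26^{t/2}}.
$$

*Proof.* Fix one arrival slot. Disclose its number $N$ of arrivals and everything about all other arrivals. Additional disclosed contenders do not affect Lemma 2. With probability tending to one, $N\ge\lambda H/2$, and then $y\ge\lambda/384$. By (1), the lower limit is at least $(\lambda/384)^{F_{2t+1}}$, and $F_{2t+1}\le\phi^{2t}$.

For the upper bound, choose an achievable $\lambda_0>\lambda$. Put $\delta=1-\lambda/\lambda_0$ and $h=\lfloor\delta H/5\rfloor$. Take $L$ from Definition 7 with $\eta=\mu_*\delta/40$.

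Split the arrivals of each slot at random into $\lfloor\lambda H/(\lambda_0L)\rfloor$ independent Poisson batches of mean $\lambda_0L$ and a remainder of bounded mean. Serve each batch on its own channel for $L$ slots. Arrivals from $L$ slots are in service at once, so this uses at most $(1-\delta)H$ channels.

By the law of large numbers, with probability tending to one at most $\mu_*h/4$ contenders of a given arrival slot are left, including the remainder. They run the procedure of Lemma 5 with $h$ channels and $\mu_0=\mu_*$. Different arrival slots are at different stages of this procedure, so together they use at most

$$
h\Big(1+2\sum_{k\ge0}2^{-k}\Big)\le\delta H
$$

channels. The exceptional events have vanishing probability and contribute $o(H)$ contenders in expectation. After $L+2k+1$ slots, the expected unresolved fraction is therefore at most $\mu_k^2/\lambda+o(1)$. Now apply (4). ∎

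## IV. Comparison of the Bounds

For $N=H$ and $\epsilon=1/H$, the optimal deadline lies between $0.720\log_2\ln H-O(1)$ and $0.774\log_2\ln H+O(1)$. Every tree algorithm needs at least $\log_2\ln H-O(1)$ time slots.

The difference is more pronounced in the reliability at a fixed deadline. Let $H\to\infty$ with $N/H\to\mu$, and then let $\mu\to0$. Table II bounds the exponent of $\mu$ in $\Pr\{\mathcal D^N>t\}$. Its rows follow from Theorem 2, Lemma 5 and (1).

**Table II. Exponent of the load in the violation probability**

| Deadline $t$ | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| Any tree algorithm, at most | 1 | 7 | 31 | 127 |
| Mixing protocol, at least | 1 | 11 | 71 | 431 |
| Any protocol, at most | 1 | 12 | 88 | 609 |

For fixed $N\ge2$ and fixed large $H$, Theorems 1 and 3 show that the best exponential decay rate of the delay tail is exactly $\ln(H+1)$. The rate of MP-CTA is at most $\ln2$.

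These comparisons are analytical. We have not optimized the constants, and the threshold on $H$ in our proofs is far above practical channel counts.

## V. Conclusion

We bounded the delay of every multichannel protocol in which anonymous contenders send at most one packet per time slot. For known $N$ and large $H$, a protocol that mixes collisions matches the reliability term exactly, the coefficient of the doubly logarithmic term within 8%, and the load term within a constant factor. For $N\le H$, no tree algorithm attains its doubly logarithmic term. With perfect capture, $N\le H$ and $\epsilon\ge1/H$, the optimal deadline is determined up to an additive constant. Without capture, the exact base between $\sqrt6$ and $\phi^2$ remains open.

## Appendix A. Proof of Lemma 4

A *survivor* is a contender that collides in the mixing slot. Let $\sigma$ be the number of survivors minus the total debt. Let $\omega\ge0$ be the number of survivors minus $2c$. Then

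$$
\sigma=q+\omega. \tag{6}
$$

A group of size $X$ with $s$ successes contributes $X-\max\{2,s\}\ge0$ to $\sigma$. A positive contribution requires $X\ge3$ and a survivor.

**Patterns.** A *pattern* is a finite set with two partitions, one into group classes and one into channel classes. A *copy* is an injection into the contenders of the block that sends each group class into its own group and each channel class into a single channel. By independence and $X_i\le(X_i)_2$, the expected number of copies is at most the *weight*

$$
\prod_{\text{group classes }A}D\mu^{\max\{|A|,2\}}\prod_{\text{channel classes }\Gamma}D^{1-|\Gamma|}.
$$

Adding a new contender in its own channel class multiplies the weight by at most $\mu^{-2}$. Merging two channel classes multiplies it by $\mu^4$. This gives three rules. For patterns of bounded size, each extension can be made in boundedly many ways.

- **(R1)** Appending two contenders that share a channel, each either old or new, does not increase the weight. If either is new, there is one merger and there are at most two additions.
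- **(R2)** If all channel classes are singletons, requiring one given contender to survive multiplies the weight by at most $\mu^2$. For two given contenders the factor is at most $\mu^4$, since they either share a channel or have distinct partners.
- **(R3)** Appending a new contender to an existing channel class, or three new contenders that share a channel, multiplies the weight by at most $\mu^2$.

**Channel demand.** Let $Y$ be the number of pairs that share a channel in the mixing slot. There are at most $Y$ collided channels and at most $2Y$ debtors, hence at most $3Y^2$ teams. By (R1), $\mathrm EY^2=O(1)$. More generally, the expectation of $Y^2$ times the number of copies of a bounded pattern is at most a constant times its weight.

If $a=1$, then (6) gives a group of size at least three with a survivor. By (R2), the corresponding patterns have weight at most $D\mu^3\mu^2=\mu$.

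If $q\ge2$ or some debt is 2, then either one group has two survivors, or two groups of size at least three have a survivor each. The weights are at most $D\mu^2\mu^4=\mu^2$ and $(D\mu^3)^2\mu^4=\mu^2$.

The number of groups has mean at most $G/2$, so it exceeds $G$ with probability at most $e^{-G/6}$. There are never more than $D(\mu^{-5}+1)$ teams, so this event contributes $O(\mu^2)$ teams in expectation.

Thus the number of teams, multiplied by the indicator of alarm $a$, has mean $O(\mu^a)$. The expected demand is $O(\kappa D)$, and a small $\kappa$ gives the first claim.

**Tuples in a team.** Let $U_j$ count the ordered $j$-tuples of distinct contenders that lie in one team. We show that, for an absolute constant $K_1$ and all $j\ge2$,

$$
\mathrm E\big[U_j\,\mathbf 1\{\text{alarm}=a\}\big]\le K_1^j\,\mu^{(2-a)j+a}. \tag{7}
$$

The required powers for $a=0,1,2$ are $\mu^{2j}$, $\mu^{j+1}$ and $\mu^2$.

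*Teams of debtors.* The tuple lies in one group and one channel. This pattern has weight $\mu^{5j-8}\le\mu^2$, which settles $a=2$. If $a\le1$, the debt is 1, so the group also has a successful member. Appending it gives weight $\mu^{5j-7}$. This suffices unless $(j,a)=(2,0)$.

*Other teams.* Suppose the tuple meets $r$ groups. Each has two successful members, which we append. The weight is $\mu^{5j-4}G^r$, and the number of such patterns is the Stirling number $S(j,r)$ of the second kind.

Let $R\ge G$ be an integer upper bound on $r$. Since $R^r\le e^r(R)_r$ for $r\le R$, and $\sum_rS(j,r)(R)_r=R^j$, the total weight is at most $\mu^{5j-4}(eR)^j$.

If $a=2$ and $j>G$, take $R=\mu^{-5}$. The bound is $e^j\mu^{-4}\le(2e)^j\mu^2$, because $2^G\ge G^3$. In all other cases we may take $R=G$, which gives $e^j\mu^{3j-4}$. This suffices unless $(j,a)$ is $(2,0)$, $(2,1)$ or $(3,0)$.

*The four remaining cases.* Here $q\le a\le1$. In the debtor case, $\sigma\ge1$ and $a=0$. In the other three cases, $\sigma\ge j$. In all four, (6) gives $\omega>j-2$.

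So either the channel of the tuple contains a further contender, or another channel contains three contenders. These contenders are new to the pattern, since its members outside the tuple are successful. Rule (R3) gains a factor $O(\mu^2)$, which suffices in each case. This proves (7).

**The splitting slot.** A $j$-tuple in a team chooses a single channel with probability $(\kappa\mu^{-4-a})^{1-j}$. By (7),

$$
\mathrm EM_j\le\sum_{a=0}^2K_1^j\kappa^{1-j}\mu^{(2-a)j+a+(4+a)(j-1)}=3K_1^j\kappa^{1-j}\,D\mu^{6j}.
$$

This is the second claim, for a suitable $K$. ∎

## Appendix B. Proof of Lemma 5

We arrange the blocks so that the groups within each block have independent histories. Put

$$
w_0=\lceil H^{0.1}\rceil,\qquad P_k=2^k\mu_k^{-4},\qquad w_{k+1}=P_kw_k .
$$

By (4), $2^{-k}\ge\mu_k$, and $w:=w_{k^*}\le w_0\mu_{k^*-1}^{-10}\le2H^{0.15}$. Let $H'\ge H/2$ be the largest multiple of $w$ not exceeding $H$.

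**Procedure.** In the first time slot, each contender chooses uniformly among $H'$ channels. Divide these channels into runs of $w_0$. A *unit of level 0* consists of the contenders in one run. A unit of level $k+1$ is the union of $P_k$ consecutive units of level $k$.

After time slot $2k+1$, for $k<k^*$, each unit of level $k$ places its groups in $w_k$ positions by an independent, uniformly random, public injection. Each unit of level $k+1$ then forms $w_k$ blocks. Block $b$ consists of position $b$ of each of its $P_k$ subunits. The blocks are served as in Definition 5 with $\mu=\mu_k$.

There are $H'/P_k$ blocks in total, so the mixing slot uses $2^{-k}H'$ channels. If an injection does not exist, or the splitting slot needs more than $2^{-k}H$ channels, everyone stays silent until the procedure ends. This ensures the second property.

**Moments.** By the Chernoff bound, every unit of level 0 has at most $\mu_0w_0$ members, except with probability $He^{-\mu_0w_0/6}$. Note that $\mu_0w_0\ge H^{0.095}$. Condition on such a division into units. A unit of level $k$ then has at most $w_k$ members, so all injections exist.

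Consider the procedure without the limit on the splitting slots. Distinct units of level $k$ evolve independently up to time $2k+1$. We claim that at that time each of them satisfies

$$
\mathrm EM_j\le2^{-k}w_k\mu_k^j\qquad(j\ge2). \tag{8}
$$

For $k=0$, the left side is at most $(\mu_0w_0)^jw_0^{1-j}$, as required. If (8) holds at level $k$, the positions of any one block have independent sizes with $\mathrm E(X_i)_j\le2^{-k}\mu_k^j$. Apply Lemma 4 with $\theta=2^{-k}$ and sum over the $w_k$ blocks of a unit of level $k+1$. This gives

$$
\mathrm EM_j\le w_k\mu_k^{-4}(\mu_{k+1}/2)^j\le2^{-k-1}w_{k+1}\mu_{k+1}^j ,
$$

which proves (8).

**Concentration.** The backlog is at most the total of $M_2$ over all units, so (8) gives $\mathrm E\mathcal B_{2k+1}\le H\mu_k^2$. By Lemma 4, the splitting slot of stage $k<k^*$ needs at most $2^{-k}H/2$ channels in expectation.

Each of these quantities is a sum over at most $H$ independent units of level $k^*$. Such a unit has at most $w$ members and at most $w^2$ teams, so each term is at most $w^2H^{6\gamma}\le4H^{0.33}$. By Hoeffding's inequality, each sum exceeds its mean by more than $H^{0.9}$ with probability at most $\exp(-H^{0.14}/8)$.

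For large $H$, we have $H^{0.9}\le2^{-k}H/2$ when $k<k^*$, and $H^{0.9}\le H^{1-12\gamma}\le H\mu_k^2$ when $k\le k^*$. Take a union bound over the $O(\ln\ln H)$ stages and the initial event. Except with probability $\exp(-H^{0.09})$, the channel limit is never exceeded and all the backlog bounds hold. On that event, the limited and unlimited procedures coincide. ∎
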